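# How Much Can a Sampler Accelerate Direct Preference Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Direct Preference Optimization (DPO), the rule that selects response pairs also controls the speed of gradient descent. Shi, Zhou and Du showed that, for tabular policies, an online sampler turns linear convergence into quadratic convergence. They left function approximation open. We determine what samplers can achieve for every finite log-linear model. The answer is one number $\kappa$, given by a semidefinite program. A reward-free online sampler halves the parameter error in $O(\kappa)$ steps. It converges ***quadratically*** if $\kappa=1$, and no continuous policy-dependent sampler does so otherwise. In the worst case over rewards, ***every*** sampler with a stable learning rate needs $\Omega(\kappa/\log M)$ steps, where $M$ is the number of pairs. This holds even if the sampler knows the reward and the whole history, and the logarithm is sharp. For Gaussian features, we compute $\kappa$ by a water-filling formula and locate the threshold for quadratic convergence. We also give upper and lower bounds for noisy gradients and for sampled labels.

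## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model by gradient descent on a logistic loss over pairs of responses. Its variants differ largely in where the pairs come from: the reference model, the current model, a mixture of the two, or a search for hard examples.

Most theory compares these choices by the information in the data and assumes that the loss is minimized exactly. Shi et al. (2024) asked instead how the sampler affects the optimizer. For tabular policies they proved that the uniform sampler, `DPO-Unif`, converges linearly, while their policy-guided sampler, `DPO-Mix-P`, converges quadratically. They raised three further problems: passing to function approximation, choosing the base distribution of the sampler, and separating samplers under gradient noise.

The tabular case hides the main difficulty. There, uniform sampling already contracts the error by a constant factor per step. When responses share parameters, it can be arbitrarily slow. One then wants to know how much of the slowness a sampler can remove, and whether a more elaborate sampler could remove more.

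**Contributions.**

- **An optimal sampler.** For every log-linear model we construct a reward-free sampler, `DPO-Opt`, whose rate is governed by a design condition number $\kappa$. Among continuous policy-dependent samplers, quadratic convergence is possible exactly when $\kappa=1$. This local criterion also applies to smooth nonlinear parametrizations. See Section 4.1.
- **A limit on all samplers.** We characterize, up to an absolute constant, the worst-case time that the best stable sampler needs to halve the parameter error. Memory and knowledge of the reward together improve on `DPO-Opt` by at most $O(\log M)$. The same quantities govern the error floor under noise. See Sections 4.1 and 4.2.
- **The number of responses needed.** For $N$ responses with Gaussian features in $\mathbb R^d$, quadratic convergence appears at $N\approx(\mathrm{GM}/\mathrm{HM})^{d/4}$, where GM and HM are the geometric and harmonic means of the covariance spectrum. For the spectrum $i^{-\alpha}$ and $\log d\ll\log N\ll d$, the best design gains a factor $\Theta((\log N)^\alpha)$. See Section 5.

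## 2 Related Work

**Samplers in DPO.** The closest work is Shi et al. (2024), whose clipped inverse-curvature weight is a component of our sampler. Feng et al. (2025) use a similar weight to align the DPO gradient with the policy gradient to first order. Kim et al. (2026) and Han et al. (2026) study on-policy sampling and optimal designs through the statistical error of the loss minimizer. We bound the progress of gradient descent itself.

**Preconditioning by reweighting.** The condition $\kappa=1$ says that the feature differences form a scalable frame (Kutyniok et al., 2013). Semidefinite programs for reweighting the rows of a linear system appear in Dai et al. (2014) and Jambulapati et al. (2023), so the program defining $\kappa$ is not new. Gower et al. (2021) compare convergence guarantees for fixed and greedy sampling, and Liu et al. (2017) study teachers who know the target. Our contribution here is a lower bound against all adaptive rules, for every feature map, together with the sharp size of their advantage.

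**Techniques.** We use Gaussian rounding in the manner of Nemirovski et al. (1999). Section 5 adapts the importance-sampling argument of Chatterjee and Diaconis (2018) to dependent pairs. Two-sided eigenvalue clipping also arises in covariance estimation (Won et al., 2013).

## 3 Preliminaries

**Notations.** We write $\sigma$ for the sigmoid, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{cond}$ for the condition number. The point of $[a,b]$ nearest to $z$ is $\operatorname{clip}(z;a,b)$.

### 3.1 Log-linear Policies

Let $\pi_\theta(y|x)\propto\pi_{\sf ref}(y|x)\exp(\langle\theta,\phi(x,y)\rangle/\beta)$. There are $M$ available pairs $e=(x,y,y')$, with differences $v_e=\phi(x,y)-\phi(x,y')$. Gradient descent stays in their span, so we assume that they are nonzero and span $\mathbb R^d$. The DPO logit of $e$ is $z_e=\langle\theta,v_e\rangle$.

The reward is $\langle\theta^\star,\phi\rangle$, and $y$ beats $y'$ with probability $\sigma(z_e^\star)$, where $z_e^\star=\langle\theta^\star,v_e\rangle$. Thus $\pi_{\theta^\star}$ is the optimal KL-regularized policy. Put
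$$u=\theta^\star-\theta,\qquad \delta_e=z_e^\star-z_e,\qquad \Delta_e=\sigma(z_e^\star)-\sigma(z_e),\qquad s_e=\Delta_e/\delta_e,$$
with $s_e=\sigma'(z_e^\star)$ when $\delta_e=0$. Always $0<s_e\le1/4$.

### 3.2 DPO with General Samplers

**Definition 1 (Exact DPO).** At step $t$, a sampler chooses weights $w_e\ge0$, which may depend on the reward and on the entire history. The update is
$$\theta_{t+1}=\theta_t+\sum_e w_e\Delta_ev_e .$$

This is a gradient step on the DPO loss, with $w_e$ the learning rate times the probability of the pair. Equivalently,
$$u_{t+1}=(I-H_t)u_t,\qquad H_t=\sum_e w_es_e\,v_ev_e^\top. \tag{1}$$

**Definition 2 (Stability).** A sampler is *stable* if $H_t\preceq\frac74I$ at every step.

**Remark 1.** Stability holds whenever the learning rate is at most $7/(4L)$, where $L$ is the smoothness constant of the currently sampled loss. Any constant below the classical threshold $2$ gives the same lower bounds up to constant factors. Random minibatches with soft labels are covered, since their realized weights form a sampler.

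**Definition 3 (Empirical DPO).** Empirical DPO adds noise $\zeta_t$ to the update. Given the past and the chosen weights, $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le\tau^2$.

Our question is:

> ***For a given feature map, how fast can the best sampler drive $u_t$ to zero?***

**Definition 4 (Design condition numbers).** Let $\mathcal C=\{\sum_e c_ev_ev_e^\top:c_e\ge0\}$ and $\mathcal H=\{H\in\mathcal C:H\preceq I\}$. Define
$$\frac1\kappa=\max_{H\in\mathcal H}\ \min_{\|a\|=1}a^\top Ha,\qquad \frac1{\kappa_{\sf ad}}=\min_{\|a\|=1}\ \max_{H\in\mathcal H}a^\top Ha .$$

So $\kappa$ is the least condition number in $\mathcal C$. In $\kappa_{\sf ad}$, the design may adapt to the direction of the error. `DPO-Unif` uses equal weights, and we put $\kappa_{\sf unif}=\operatorname{cond}(\sum_ev_ev_e^\top)$.

**Definition 5 (Optimally designed sampler).** Let $H^\star=\sum_ec_e^\star v_ev_e^\top$ attain $1/\kappa$. `DPO-Opt` uses
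$$w_e=c_e^\star\,\omega(z_e),\qquad \omega(z)=\max\Big\{\frac1{\sigma'(\operatorname{clip}(z;-1,1))},\ |z|\Big\}.$$

**Remark 2.** The design $c^\star$ depends only on the features and is computed once. By Carathéodory's theorem it needs at most $d(d+1)/2$ pairs. For tabular features it is uniform, and `DPO-Opt` agrees with `DPO-Mix-P` while all $|z_e|\le1$.

## 4 Main Results

**Condition 1.** We have $|z_e^\star|\le1$ for every pair, as when rewards lie in $[0,1]$. Training starts at $\theta_0=0$.

### 4.1 For exact DPO

The weight $\omega$ cancels the unknown slope $s_e$ up to a constant everywhere, and up to $1+O(|\delta_e|)$ near the optimum. Hence $H_t$ tracks $H^\star$. See Appendix A.1.

**Theorem 1 (Upper bound of `DPO-Opt`).** *Under Condition 1, `DPO-Opt` is stable and*
$$\|u_{t+1}\|\le\min\Big\{1-\frac1{11\kappa},\ \ 1-\frac1\kappa+\frac12\max_e|\delta_e(\theta_t)|\Big\}\,\|u_t\| .$$
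*In particular it always converges, and it converges quadratically when $\kappa=1$.*

Near the optimum, a continuous sampler acts through a single matrix of $\mathcal C$. This gives a converse that needs neither linearity nor stability. For a nonlinear policy, the update uses $\nabla z_e(\theta)$ in place of $v_e$. See Appendix A.2.

**Theorem 2 (Optimal local rate).** *Let the logits $z_e(\theta)$ be $C^2$, with $z_e(\theta^\star)=z_e^\star$. Suppose that $v_e=\nabla z_e(\theta^\star)$ span $\mathbb R^d$, and define $\kappa$ from them. Let the weights be any function of $\theta$ that is continuous at $\theta^\star$.*

*For each $0<\gamma<\frac{\kappa-1}{\kappa+1}$, there are a ball around $\theta^\star$ and a nonempty open cone of initial errors for which*
$$\|u_T\|\ge\gamma^T\|u_0\|/\sqrt2$$
*as long as the iterates stay in the ball. The local rate $\frac{\kappa-1}{\kappa+1}$ is attained, and local quadratic convergence is attainable if and only if $\kappa=1$.*

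**Remark 3.** Appendix A.5 verifies two examples.

1. If one prompt has affinely independent features, then $\kappa=1$ exactly when their simplex has no obtuse dihedral angle. An obtuse triangle already rules out quadratic convergence.
2. Suppose that $\phi$ is a sum of token embeddings and that all strings of a given length are available. Let $B$ be an invertible matrix whose columns are embedding differences. Then $\kappa=1$ once the length is at least $2d\operatorname{cond}(B)$.

We turn to the main lower bound. An arbitrary sampler changes the loss at each step, so there is no fixed Hessian to diagonalize. We instead bound the movement along a fixed direction by the decrease of $\|u_t\|^2$, which telescopes. Gaussian rounding of the dual program then produces one direction that is slow for all designs at once. See Appendix A.3.

**Theorem 3 (Lower bound for all stable samplers).** *For every feature map, the following hold.*

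*(a) $\kappa_{\sf ad}\le\kappa\le4\ln(2M)\,\kappa_{\sf ad}$.*

*(b) There is a nonzero reward satisfying Condition 1 on which every stable sampler has*
$$\|u_T\|\ge\Big(1-\sqrt{7T/\kappa_{\sf ad}}\Big)\|u_0\|.$$
*Conversely, a stable reward-guided sampler achieves $\|u_T\|^2\le(1-1/\kappa_{\sf ad})^T\|u_0\|^2$ for every reward.*

*(c) Let $\chi$ be the ratio of the largest to the smallest value of $\max_e|\langle a,v_e\rangle|$ over unit vectors $a$. If, for every reward under Condition 1, some stable sampler has $\max_e|\delta_e(\theta_T)|\le\frac12$, then*
$$T\ge\frac{\kappa_{\sf ad}}{28\lceil\log_2(2\chi)\rceil}.$$
*`DPO-Opt` reaches $\max_e|\delta_e|\le\epsilon<1$ within $\lceil11\kappa\ln(\chi/\epsilon)\rceil$ steps.*

The optimal worst-case time to halve $\|u_t\|$ is therefore $\Theta(\kappa_{\sf ad})$. No stable curriculum, on-policy scheme or hard-example search improves on `DPO-Opt` by more than $O(\log M)$ in this measure. The next result shows that each feature of this conclusion is needed. See Appendix A.4.

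**Proposition 4 (Sharpness).**

*(a) The logarithm is necessary. For every $n$ there is an instance with $M\le5^n$, $\kappa_{\sf ad}\le3$ and $\kappa\ge n$.*

*(b) Fixed weights are not enough. For every $\epsilon\in(0,\frac14)$ there is an instance with $d=2$ on which every stable sampler with fixed weights needs $\Omega(1/\epsilon)$ steps to reach $\max_e|\delta_e|\le\frac12$. `DPO-Opt` needs $O(\log(1/\epsilon))$.*

*(c) A restriction such as stability is necessary. With one prompt and all pairs available, a reward-free sampler with memory and unrestricted weights reaches $\theta^\star$ exactly in four steps, for every feature map.*

### 4.2 For empirical DPO

Under noise, the telescoping argument limits how fast any sampler can remove the error injected along the slow direction. See Appendix B.

**Theorem 5 (Optimal noise floor).** *Under Condition 1, empirical `DPO-Opt` satisfies*
$$\mathbb E\|u_T\|^2\le e^{-2T/(11\kappa)}\|u_0\|^2+11\kappa\tau^2 .$$
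*There is a noise distribution for which every stable sampler has $\limsup_T\mathbb E\|u_T\|^2\ge\kappa_{\sf ad}\tau^2/28$. For `DPO-Unif` with learning rate at most $7/(4L)$, there is one for which the limit superior is at least $\kappa_{\sf unif}\tau^2/28$.*

Thus samplers remain separated under noise whenever $\kappa\ll\kappa_{\sf unif}$. Shi et al. (2024) asked for a noisy lower bound on *tabular* `DPO-Unif`. In that case it matches their guarantee for the mixed samplers up to a constant.

**Proposition 6 (The tabular case).** *Consider the tabular update with $A$ responses,*
$$\theta_y\leftarrow\theta_y+\frac4A\sum_{y'}\Delta_{(y,y')}+\zeta_y,$$
*where each $\zeta_y$ is conditionally sub-Gaussian with variance proxy $\tau^2$. Assume Condition 1, and let $\tau$ be below an absolute constant. At $T=\lfloor\log_2(1/\tau)\rfloor$, every pair has $(\mathbb E\delta_e^2)^{1/2}=O(\tau)$, uniformly in $A$.*

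## 5 Implications for Practical DPO

### 5.1 How Many Responses Are Needed

Take one prompt with $N>d$ responses and independent features $\phi(y)\sim\mathcal N(0,\Sigma/2)$. Then $M=\binom N2$ and $v_e\sim\mathcal N(0,\Sigma)$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sigma$. For $k\ge1$, put
$$\psi(D)=\frac{D-1-\ln D}2,\qquad h(k)=\min_{b>0}\sum_i\psi\Big(\frac{\operatorname{clip}(\lambda_i;b,kb)}{\lambda_i}\Big).$$
This is the relative-entropy cost of squeezing the spectrum into a window of ratio $k$. The next theorem says that a sampler has $\ln M$ nats to spend. See Appendices C.1 and C.2.

**Theorem 7 (Water-filling law).**

*(a) If $\ln M\le h(k)-t$ with $t>0$, then $\mathbb P(\kappa\le k)\le e^{-t}$.*

*(b) For each $\xi\in(0,1)$ there is $C_\xi$ with the following property. If $d\ge C_\xi$ and $\ln M\ge(1+\xi)h(k)+C_\xi\ln d$, then $\mathbb P(\kappa\le k)\ge1-1/d$.*

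Since $h(1)=\frac d2\ln(\mathrm{GM}/\mathrm{HM})$, the threshold for quadratic convergence is
$$\ln N=(1+o(1))\,\frac d4\ln\frac{\mathrm{GM}}{\mathrm{HM}}$$
whenever this quantity is much larger than $\ln d$.

**Corollary 8 (Power-law features).** *Let $\lambda_i=i^{-\alpha}$ with fixed $\alpha>0$, and let $\ln d\ll\ln N\ll d$. Then, in probability,*
$$\frac{\kappa_{\sf unif}}\kappa=(1+o(1))\Big(\frac{4(1+\alpha)\ln N}{\alpha^2}\Big)^\alpha .$$

### 5.2 Close Pairs and Sampled Labels

In this model, one can obtain a speed-up from distances alone, without a semidefinite program or exact gradients. Each step now draws one pair and one label $o\sim\mathrm{Bernoulli}(\sigma(z_e^\star))$, and updates
$$\theta\leftarrow\theta+w\,(o-\sigma(z_e))\,v_e,\qquad 0\le w\|v_e\|^2\le7 .$$
The constraint is the bound $7/(4L)$ for a single pair. We start at $0$ and allow an iterate to be replaced by an average of earlier ones. In place of Condition 1, rewards satisfy $\theta^{\star\top}\Sigma\theta^\star\le1$. The error is $u^\top\Sigma u$, the mean of $\delta^2$ on a fresh pair.

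For $\ell\in(0,\infty]$, put $S_\ell=(\Sigma^{-1}+I/\ell)^{-1}$ and $h_\ell=\sum_i\psi\big(1/(1+\lambda_i/\ell)\big)$.

**Definition 6 (Close-pair sampler).** Let
$$p_\ell(e)\propto e^{-\|v_e\|^2/(2\ell)}\,\mathbb 1\{\|v_e\|^2\le100\ln d\cdot\operatorname{tr}S_\ell\}.$$
`DPO-Near` runs averaged SGD with pairs from $p_\ell$. It then restarts from the average and runs averaged SGD with pairs from $p_\infty$.

Close pairs permit large steps, which learn the low-variance directions. The second phase corrects the remaining directions. See Appendix C.3.

**Theorem 9 (Label complexity).** *There are absolute constants $c,C>0$ such that, for $d\ge C$ and $N\ge d^C$, each statement below holds with probability at least $0.98$ over the features.*

*(a) Suppose $\ln M\ge2h_\ell+C\ln d$. For every reward and $\epsilon\in(0,1)$, `DPO-Near` reaches error $\epsilon$ with probability $0.9$, using at most*
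$$C\Big(\frac{\operatorname{tr}S_\ell}{\lambda_d}+\frac{\operatorname{tr}\Sigma}\ell\Big)\frac{\ln d}{\epsilon^2}\quad\text{labels.}$$

*(b) Suppose $\ln M\le h_\ell-5$. For some reward, every sampler needs at least $c\operatorname{tr}S_\ell/(\lambda_d\sqrt{\ln N})$ labels to reach error $1/4$.*

*(c) For some reward, uniform sampling with pair-independent step sizes needs at least $c\operatorname{tr}\Sigma/\lambda_d$ labels to reach error $1/4$ with probability $1/2$.*

For example, let $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and let $\ln d\ll\ln N\le\sqrt d$. Taking $\ell=j^{-\alpha}$ gives $h_\ell\asymp j$ and $\operatorname{tr}S_\ell\asymp j^{1-\alpha}$. With $j\asymp\ln N$, the bounds at error $1/4$ are as follows.

| Sampler | Labels |
|---|---|
| Uniform | $\Omega(d^\alpha)$ |
| `DPO-Near` | $O\big(d^\alpha\ln d/(\ln N)^{\alpha-1}\big)$ |
| Any sampler | $\Omega\big(d^\alpha/(\ln N)^{\alpha-1/2}\big)$ |

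## 6 Conclusion

For log-linear DPO, a fixed design on pairs combined with a scalar online correction comes within $O(\log M)$ of the best stable sampler. The design decides whether quadratic convergence is possible, and for Gaussian features a water-filling formula determines its quality.

The results have limitations. 1) The global bounds concern realizable log-linear policies and worst-case rewards. For nonlinear policies we have only the local Theorem 2. 2) For language, $\log M$ is proportional to the response length, so the remaining advantage of adaptivity can be substantial. 3) Computing $c^\star$ may be hard for an implicitly given response space. 4) The bounds with sampled labels assume Gaussian features and do not match exactly. We report no experiments.

# Appendix

## A Proofs for Exact DPO

### A.1 Theorem 1: Convergence of `DPO-Opt`

We claim that, for $|z^\star|\le1$ and every $z$,
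$$\tfrac1{11}\le\omega(z)s\le\tfrac43,\qquad |\omega(z)s-1|\le|\delta|/2. \tag{2}$$

*Upper bound.* If $\omega$ equals its first argument, then $\omega s\le1/(4\sigma'(1))<4/3$. Otherwise $|z|>5$, and $\omega s\le|z|/(|z|-1)<4/3$.

*Lower bound.* If $|z|\le2$, then $\omega s\ge4\sigma'(2)>0.4$. If $|z|>2$, then
$$\omega s\ge\frac{|z|}{|z|+1}\,(\sigma(2)-\sigma(1))>\frac1{11}.$$

*Deviation from one.* For $|\delta|\ge2$, use the bounds just proved. For $|\delta|<2$, we have $\omega=1/\sigma'(\bar z)$ with $\bar z=\operatorname{clip}(z;-1,1)$, and $s=\sigma'(\tilde z)$ for some $\tilde z$. Both $\bar z$ and $\tilde z$ lie between $z$ and $z^\star$. Since $|\sigma''|<0.097$ and $\sigma'(1)>0.196$, the claim follows.

By (2), $\frac1{11\kappa}I\preceq H_t\preceq\frac43I$. With $x=\frac12\max_e|\delta_e|$, we also have $-xI\preceq H_t-H^\star\preceq xI$. Substituting these into (1) gives the two bounds. ∎

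### A.2 Theorem 2: The Local Rate

Continuity of the weights gives $u_{t+1}=(I-H)u_t+o(\|u_t\|)$, where $H=\sum_ew_e(\theta^\star)\sigma'(z_e^\star)v_ev_e^\top\in\mathcal C$. Let $r$ be the spectral radius of $I-H$. Then
$$\kappa(1-r)\le\kappa\lambda_{\min}(H)\le\lambda_{\max}(H)\le1+r,$$
so $r\ge\frac{\kappa-1}{\kappa+1}>\gamma$.

Let $P$ project onto the eigenspaces of $I-H$ of modulus $r$, and let $r'<r$ bound the other moduli. Choose $\epsilon>0$ with $r-2\epsilon\ge\max\{\gamma,r'+2\epsilon\}$. Choose a ball in which the remainder is at most $\epsilon\|u_t\|$. In this ball, $\|(I-P)u_t\|\le\|Pu_t\|$ implies
$$\|Pu_{t+1}\|\ge(r-2\epsilon)\|Pu_t\|,\qquad \|(I-P)u_{t+1}\|\le(r'+2\epsilon)\|Pu_t\| .$$
The cone is therefore preserved, and the lower bound follows.

The weights $\frac{2\kappa}{\kappa+1}c_e^\star/\sigma'(z_e^\star)$ give $r=\frac{\kappa-1}{\kappa+1}$, with remainder $O(\|u_t\|^2)$. ∎

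### A.3 Theorem 3: All Stable Samplers

**Lemma 1.** *Suppose that $0\preceq H\preceq\frac74I$ and $a^\top Ha\le\frac7{4\Lambda}$. Then, for every $u$,*
$$(a^\top Hu)^2\le\frac7\Lambda\big(\|u\|^2-\|(I-H)u\|^2\big).$$

*Proof.* The bracket equals $u^\top(2H-H^2)u\ge\frac14u^\top Hu$. Also $(a^\top Hu)^2\le(a^\top Ha)(u^\top Hu)$. ∎

**Part (a).** The first inequality is max-min $\le$ min-max. For the second, the minimax theorem gives $W\succeq0$ with $\operatorname{tr}W=1$ and $\operatorname{tr}(WH)\le1/\kappa$ for all $H\in\mathcal H$. Draw $g\sim\mathcal N(0,W)$ and let
$$X=\max_e\frac{\langle g,v_e\rangle^2}{v_e^\top Wv_e},\qquad 0/0:=0.$$
Jensen's inequality gives $e^{\mathbb EX/4}\le\sqrt2M$, so $\mathbb EX\le4\ln(2M)$.

Every $H\in\mathcal H$ is a nonnegative combination of the $v_ev_e^\top$. Hence $g^\top Hg\le X\operatorname{tr}(WH)$ for all such $H$ simultaneously, and
$$\|g\|^2/\kappa_{\sf ad}\le\max_{H\in\mathcal H}g^\top Hg\le X/\kappa .$$
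Take expectations and use $\mathbb E\|g\|^2=1$.

**Part (b).** Let the unit vector $a$ attain $1/\kappa_{\sf ad}$. A stable sampler has $\frac47H_t\in\mathcal H$, so Lemma 1 applies at every step with $\Lambda=\kappa_{\sf ad}$. Summing and applying Cauchy–Schwarz gives, for every reward,
$$|\langle a,u_0-u_T\rangle|\le\sqrt{\frac{7T}{\kappa_{\sf ad}}\big(\|u_0\|^2-\|u_T\|^2\big)}. \tag{3}$$
Taking $\theta^\star$ parallel to $a$ proves the lower bound.

For the converse, choose $H=\sum_ec_ev_ev_e^\top\in\mathcal H$ maximizing $u_t^\top Hu_t$, and set $w_e=c_e/s_e$. Then
$$\|u_{t+1}\|^2\le\|u_t\|^2-u_t^\top Hu_t\le(1-1/\kappa_{\sf ad})\|u_t\|^2 .$$

**Part (c).** Write $\|p\|_E=\max_e|\langle p,v_e\rangle|$ and start from $p_0=a$. Given $p_j\ne0$, run the assumed sampler on $\theta^\star=p_j/\|p_j\|_E$, and put $p_{j+1}=\|p_j\|_E\,u_T$. If $p_j=0$, put $p_{j+1}=0$.

Then $\|p_{j+1}\|_E\le\frac12\|p_j\|_E$, so $\|p_J\|\le\frac12$ for $J=\lceil\log_2(2\chi)\rceil$. By homogeneity, (3) holds with $(p_j,p_{j+1})$ in place of $(u_0,u_T)$. Summing and applying Cauchy–Schwarz again,
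$$\tfrac12\le\langle a,p_0-p_J\rangle\le\sqrt{7TJ/\kappa_{\sf ad}} .$$
Finally, Theorem 1 gives $\|u_T\|_E\le\chi e^{-T/(11\kappa)}$ for `DPO-Opt`. ∎

### A.4 Proposition 4: Sharpness

Any finite set of vectors $v_e$ is realized by prompts with two responses each.

**Part (a).** Take $v_g=(1,g)$, where $g$ ranges over a $\frac12$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. For $H\in\mathcal H$, the trace of the last $n\times n$ block equals the first diagonal entry, which is at most $1$. Hence $\kappa\ge n$.

Given a unit vector $a=(a_0,a')$, we may assume $a_0\ge0$. Some $g$ has $\langle g,a'\rangle\ge\frac78\|a'\|$. Then $H=v_gv_g^\top/2$ gives $a^\top Ha\ge\frac{49}{128}>\frac13$.

**Part (b).** Take $v_1=\epsilon(1,1)$, $v_2=(1,0)$ and $\theta^\star=(0,1/\epsilon)$. Here $\kappa<6$ and $\chi=O(1/\epsilon)$, so Theorem 3(c) gives the upper bound.

For fixed weights, stability at the first step forces $w_2\le7$. Writing $\theta_T=b_1v_1+b_2v_2$, we get $|b_2|\le7T$. But $b_2=2z_2-z_1/\epsilon$, which is at most $1-1/(2\epsilon)$ when both $|\delta_e|\le\frac12$.

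**Part (c).** Merge responses with equal features. Let $(p,q)$ be a farthest pair, and put $v=\phi(p)-\phi(q)$. By maximality, every other response $y$ satisfies $\langle v,\phi(q)\rangle<\langle v,\phi(y)\rangle<\langle v,\phi(p)\rangle$.

1. Use $w_e=1$. Then $\theta_1=\sum_e(\sigma(z_e^\star)-\frac12)v_e$ is the gradient of a strictly convex function of $\theta^\star$, so it determines $\theta^\star$.
2. Suppose $u\ne0$ but $\langle u,v\rangle=0$. The functions $\langle u,\phi\rangle$ and $\langle v,\phi\rangle$ are nonconstant, so some pair of responses separates both. A step on that pair makes $\langle u,v\rangle\ne0$.
3. Put a large weight on $(p,q)$ alone. After exchanging $p$ and $q$ if necessary, the error becomes $u+Rv$, with $R$ as large as we wish.
4. For large $R$, the signs of the $\Delta_e$ allow the next step to be any nonnegative combination of $v$, the vectors $\phi(p)-\phi(y)$, and the vectors $\phi(y)-\phi(q)$. These span $\mathbb R^d$, and $v$ is a strictly positive combination of all of them. So $v$ is interior to their cone, and the step can equal $u+Rv$. ∎

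### A.5 The Examples of Remark 3

The first example is classical (Fiedler, 2011). Let $n_y$ be the gradients of the barycentric coordinates, which are inward normals of the facets. They satisfy $\sum_yn_y=0$ and $\sum_y\phi(y)n_y^\top=I$. Hence every symmetric $Q$ equals
$$-\sum_{y<y'}(n_y^\top Qn_{y'})\,v_{yy'}v_{yy'}^\top .$$
By counting dimensions, this expansion is unique. So $I\in\mathcal C$ exactly when $\langle n_y,n_{y'}\rangle\le0$ for all $y\neq y'$.

The second is a quantitative form of a lemma of Motzkin and Wasow (1953). Let $G$ be the multiple of $(B^\top B)^{-1}$ with least eigenvalue $\frac14$. Apply $(G-I/4)^{1/2}$ to a random sign vector, and round its coordinates independently and without bias to an integer vector $n$.

Then $\|n\|_1\le2d\operatorname{cond}(B)$, so $Bn$ is a difference of response features. Moreover, $G-\mathbb Enn^\top$ is diagonal and nonnegative, so it can be supplied by pairs that differ in one token. Thus $BGB^\top\in\mathcal C$, and this matrix is a multiple of $I$. ∎

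## B Proofs for Empirical DPO

### B.1 Theorem 5: The Noise Floor

Theorem 1 gives $\mathbb E\|u_{t+1}\|^2\le(1-\frac1{11\kappa})^2\,\mathbb E\|u_t\|^2+\tau^2$. Iterating proves the upper bound.

For a general stable sampler, take $a$ as in A.3 and $\Lambda=\kappa_{\sf ad}$. For `DPO-Unif`, take a bottom unit eigenvector of $\sum_ev_ev_e^\top$ and $\Lambda=\kappa_{\sf unif}$. Lemma 1 applies in both cases.

Let $\zeta_t=\pm\tau a$ with independent fair signs. Put $x_t=\langle a,u_t\rangle$ and $y_t=a^\top H_tu_t$. Then
$$\sum_{t<T}\mathbb Ey_t^2\le\frac7\Lambda\big(\|u_0\|^2+T\tau^2\big),\qquad \mathbb Ex_{t+1}^2\ge\mathbb Ex_t^2-2\mathbb E|x_ty_t|+\tau^2 .$$
Suppose that $X=\limsup_t\mathbb Ex_t^2$ is finite. Sum the second inequality, apply Cauchy–Schwarz, divide by $T$, and let $T\to\infty$. This gives $\tau^2\le2\sqrt{7X\tau^2/\Lambda}$, that is, $X\ge\Lambda\tau^2/28$. ∎

### B.2 Proposition 6: Tabular `DPO-Unif`

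We adapt the moment induction of Shi et al. (2024). Taylor expansion at $z^\star$ gives $|\delta-4\Delta|\le0.215|\delta|+0.195\delta^2$. Apart from noise, the updated $\delta_{(y,y')}$ is the average over $y''$ of $(\delta-4\Delta)_{(y,y'')}-(\delta-4\Delta)_{(y',y'')}$.

Let $m_t(p)$ be the largest $L^p$ norm of any $\delta_e$ at step $t$. For $p\ge2$,
$$m_{t+1}(p)\le0.43\,m_t(p)+0.39\,m_t(2p)^2+6\tau\sqrt p .$$
Define
$$b_0=1,\quad b_{t+1}=0.43b_t+0.39b_t^2,\qquad C_0=0,\quad C_{t+1}=(0.5+1.2b_t)C_t+6 .$$
Since $b_t\le0.82^t$ is summable, $b_t=O(0.43^t)$ and $\bar C=\sup_tC_t$ is finite.

Suppose $0.78\bar C\sqrt{2\tau}\le0.07$. Expanding the square shows by induction that $m_t(p)\le b_t+C_t\tau\sqrt p$ for $2\le p\le2^{T-t+1}$. Hence $m_T(2)=O(\tau)$. ∎

## C Proofs for Gaussian Features

We take $\Sigma$ diagonal throughout.

### C.1 Technical Lemma

Fix $\xi\in(0,1)$. Choose $D_0\ge1$ such that $(1+\xi/2)(D-1)/2\le(1+\xi)\psi(D)$ for all $D>D_0$.

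Given $D_1,\dots,D_d>0$, let $\nu$ be the following product law. Its $i$-th factor is $\mathcal N(0,D_i)$ if $D_i\le D_0$. Otherwise it is the equal mixture of $\mathcal N(\pm\sqrt{D_i-1},1)$. Let $\rho$ be the density of $\nu$ relative to $\mathcal N(0,I)$, and put
$$h=\sum_i\psi(D_i),\qquad S=\operatorname{diag}(\lambda_iD_i),\qquad X_e=\Sigma^{-1/2}v_e,\qquad Z_e=S^{-1/2}v_e .$$
When $X\sim\nu$, the corresponding $Z$ has independent, symmetric, $1$-sub-Gaussian coordinates of variance one.

**Lemma 2.** *Suppose $d\ge C_\xi$ and $\ln M\ge(1+\xi)h+C_\xi\ln d$. With probability at least $1-1/d$, every set $K$ containing all pairs with $\|Z_e\|_\infty\le10\sqrt{\ln d}$ satisfies*
$$\Big\|\frac1M\sum_{e\in K}\rho(X_e)Z_e^{\otimes j}-\mathbb E_\nu Z^{\otimes j}\Big\|\le d^{-5},\qquad j=0,2,4.$$

*Proof.* Write $X=(g-g')/\sqrt2$, where $g,g'$ are the whitened features of the two responses. Tilt their joint law by $\rho(X)$ to obtain $\tilde\nu$. Under $\tilde\nu$, the vector $(g+g')/\sqrt2$ is still standard normal and independent of $X$. The two marginals of $\tilde\nu$ have a common density $\rho_1$ relative to $\mathcal N(0,I)$.

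*Density bounds.* With $\epsilon=\xi/(2D_0^2)$, we claim that
$$\tfrac1\epsilon\ln\mathbb E_{\tilde\nu}\rho^\epsilon\le(1+\xi)h,\qquad \tfrac1\epsilon\ln\mathbb E_{\tilde\nu}\rho_1^\epsilon\le(1+\xi)h/2. \tag{4}$$
Both left-hand sides add over coordinates. A factor $\mathcal N(0,D)$ with $D\le D_0$ contributes
$$-\tfrac12\ln D-\tfrac1{2\epsilon}\ln(1-\epsilon(D-1))\le\psi(D)+\tfrac\epsilon2(D-1)^2\le(1+\xi)\psi(D),$$
because $\psi(D)\ge(D-1)^2/(4D_0^2)$. Its marginal is $\mathcal N(0,\frac{1+D}2)$, and $\psi(\frac{1+D}2)\le\psi(D)/2$ by convexity.

By convexity again, a mixture factor contributes at most $(1+\epsilon)(D-1)/2$. Its marginal has half the squared shift, and so obeys half this bound. This proves (4).

*Truncation.* Put $R=e^{(1+\xi)h}$. Let $\mathcal G$ be the event that
$$\rho\le Rd^{50/\epsilon},\qquad \rho_1(g),\rho_1(g')\le\sqrt R\,d^{50/\epsilon},\qquad \|Z\|_\infty\le10\sqrt{\ln d}.$$
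By (4), Markov's inequality and sub-Gaussianity, $\tilde\nu(\mathcal G^c)\le d^{-40}$. Since $\mathbb E_\nu\|Z\|^{2j}=O(d^4)$, Cauchy–Schwarz gives
$$\mathbb E\big[\rho\,\mathbb 1_{\mathcal G^c}\|Z\|^j\big]=O(d^{-18}). \tag{5}$$

*Variance.* The kernel $F(g,g')=\rho\,\mathbb 1_{\mathcal G}Z^{\otimes j}$ is symmetric and satisfies $\mathbb E[F\mid g]=\rho_1(g)\,\mathbb E_{\tilde\nu}[\mathbb 1_{\mathcal G}Z^{\otimes j}\mid g]$. Disjoint pairs are independent. So the average of $F$ over all pairs has variance at most
$$\frac4N\mathbb E\|\mathbb E[F\mid g]\|^2+\frac1M\mathbb E\|F\|^2=O\Big(d^{4+50/\epsilon}\Big(\frac{\sqrt R}N+\frac RM\Big)\Big).$$
Since $N\ge\sqrt M$, this is at most $d^{-20}$ when $C_\xi$ is large.

Chebyshev's inequality now controls the average of $F$. Equation (5) bounds its bias. By Markov's inequality, (5) also bounds the total contribution of the pairs outside $\mathcal G$, uniformly in $K$. ∎

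### C.2 Theorem 7 and Corollary 8: Water-Filling

The function minimized in $h(k)$ is continuously differentiable and diverges as $b\to0$ or $b\to\infty$. At a minimizer $b$, put $S_i=\operatorname{clip}(\lambda_i;b,kb)$ and $D_i=S_i/\lambda_i$. Differentiating in $\ln b$ gives $\sum_i(D_i-1)=0$. Therefore
$$D_i\le d,\qquad \prod_iD_i^{1/2}=e^{-h(k)} .$$

**Part (a).** Let $Q=S^{-1}-\Sigma^{-1}$. A positive entry of $Q$ has $S_i=kb$, and a negative entry has $S_i=b$. Hence every $H$ with $bI\preceq H\preceq kbI$ satisfies
$$\operatorname{tr}(QH)\le\operatorname{tr}(QS)=\sum_i(1-D_i)=0.$$
If $\kappa\le k$, such an $H$ lies in $\mathcal C$, so some pair has $v_e^\top Qv_e\le0$. For each pair, this event has probability at most $\mathbb Ee^{-v^\top Qv/2}=e^{-h(k)}$. A union bound completes the proof.

**Part (b).** It suffices to show that $S\in\mathcal C$ on the event of Lemma 2. Suppose not. Separation gives a symmetric $Q$ with $\|Q\|=1$, $\operatorname{tr}Q<0$, and $Z_e^\top QZ_e\ge0$ for all $e$.

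Take the smallest allowed set $K$, and write $q_e=\rho(X_e)/M$. The second-moment bound gives $\sum_Kq_eZ_e^\top QZ_e\le d^{-5}$. On $K$ we have $0\le Z_e^\top QZ_e\le100d\ln d$, so
$$\sum_Kq_e(Z_e^\top QZ_e)^2\le d^{-3}.$$

On the other hand, $\operatorname{Var}(Z_i^2)$ equals $2$ for a Gaussian factor and $(4D_i-2)/D_i^2\ge2/d$ for a mixture factor. Thus
$$\mathbb E_\nu(Z^\top QZ)^2\ge\sum_iQ_{ii}^2\operatorname{Var}(Z_i^2)+2\sum_{i\ne j}Q_{ij}^2\ge\frac2d .$$
This contradicts the fourth-moment bound. ∎

**The corollary.** Let $k=(d/j)^\alpha$ with $1\ll j\ll d$. The choice $b=\lambda_d$ costs
$$\sum_{i\le j}\psi\big((i/j)^\alpha\big)\sim j\int_0^1\psi(x^\alpha)\,dx=\frac{j\alpha^2}{2(1+\alpha)} .$$
Fix $\epsilon>0$. Any $b\ge(1+\epsilon)\lambda_d$ costs $\Omega(d)\gg j$. Any smaller $b$ costs at least the displayed sum with $j$ replaced by $j(1+\epsilon)^{-1/\alpha}$. So the display gives the asymptotics of $h(k)$.

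Now apply Theorem 7 with $\ln M\sim2\ln N$. Lemma 2 with all $D_i=1$ gives $\kappa_{\sf unif}\sim d^\alpha$. ∎

### C.3 Theorem 9: Sampled Labels

**Part (a).** Apply Lemma 2 twice with $\xi=\frac12$: once with $D_i=1/(1+\lambda_i/\ell)$, and once with $D_i=1$. Up to normalization, the resulting weights are $p_\ell$ and $p_\infty$, and $S$ is $S_\ell$ and $\Sigma$ respectively.

In either phase, let $\mathcal R(\theta)$ be the expected DPO loss minus its value at $\theta^\star$. We claim that, for an absolute constant $c_1\in(0,1)$,
$$c_1\min\{u^\top Su,1\}\le\mathcal R(\theta)\le\tfrac14u^\top Su. \tag{6}$$
The upper bound follows from $\sigma'\le\frac14$ and Lemma 2.

For the lower bound, Lemma 2 and the Paley–Zygmund inequality show that $\delta_e^2\ge\frac14u^\top Su$ with probability at least an absolute constant $c_0$. Since $S\preceq\Sigma$, we also have $\mathbb E(z_e^\star)^2\le2$. So with probability at least $c_0/2$, that event holds together with $|z_e^\star|\le2/\sqrt{c_0}$. On such pairs the excess loss is at least a constant times $\min\{\delta_e^2,1\}$. This proves (6).

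The stochastic gradients have squared norm at most $G^2=100\ln d\cdot\operatorname{tr}S$. Expanding $\|\theta_{t+1}-\theta'\|^2$ and using convexity gives the usual bound for the average $\bar\theta$ of $n$ iterates: for every $\theta'$,
$$\mathbb E\mathcal R(\bar\theta)\le\mathcal R(\theta')+\frac{\|\theta'-\theta_{\rm start}\|^2}{2wn}+\frac{wG^2}2 .$$
Put $\epsilon_2=c_1\epsilon/40$ and $\epsilon_1=c_1\epsilon_2/20$.

*First phase.* Use $w=\epsilon_1/G^2$, $n=\lceil G^2/(\lambda_d\epsilon_1^2)\rceil$ and $\theta'=\theta^\star$. Since $\|\theta^\star\|^2\le1/\lambda_d$, we get $\mathbb E\mathcal R\le\epsilon_1$. By (6) and Markov's inequality, $u^\top S_\ell u\le\epsilon_2$ with probability $0.95$.

*Second phase.* Split this error as $u=u_-+u_+$, according to whether $\lambda_i\le\ell$ or $\lambda_i>\ell$. Then $u_-^\top\Sigma u_-\le2\epsilon_2$ and $\|u_+\|^2\le2\epsilon_2/\ell$. Use $w=\epsilon_2/G^2$, $n=\lceil G^2/(\ell\epsilon_2)\rceil$ and $\theta'=\theta^\star-u_-$. This gives $\mathbb E\mathcal R\le2\epsilon_2$, so the final error is at most $\epsilon$ with conditional probability $0.95$.

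Both phases have $w\|v_e\|^2\le1$, and their lengths add up to the stated bound.

**Part (b).** Let $a$ be a unit eigenvector for $\lambda_d$, and take $\theta^\star=a/\sqrt{\lambda_d}$. Error at most $\frac14$ requires $\langle a,\theta\rangle\ge1/(2\sqrt{\lambda_d})$.

A Chernoff bound gives
$$\mathbb P(\|v_e\|^2\le\operatorname{tr}S_\ell)\le e^{\operatorname{tr}S_\ell/(2\ell)}\det(I+\Sigma/\ell)^{-1/2}=e^{-h_\ell}.$$
With probability $0.98$, all pairs therefore satisfy $\|v_e\|^2>\operatorname{tr}S_\ell$ and $|\langle a,v_e\rangle|=O(\sqrt{\lambda_d\ln N})$. Whatever the label, one update then changes $\langle a,\theta\rangle$ by $O(\sqrt{\lambda_d\ln N}/\operatorname{tr}S_\ell)$. Averaging cannot increase the running maximum of $\langle a,\theta\rangle$, and the bound follows.

**Part (c).** Use the same reward. By Lemma 2 with $D_i=1$, the average of $\|v_e\|^2$ is at least $\frac12\operatorname{tr}\Sigma$, and the average of $\langle a,v_e\rangle^2$ is at most $2\lambda_d$. A step size that is admissible for every pair is thus at most $14/\operatorname{tr}\Sigma$. The expected total movement of $n$ updates along $a$ is then at most $20n\sqrt{\lambda_d}/\operatorname{tr}\Sigma$. Markov's inequality completes the proof. ∎
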